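# Split Inequalities Give Certificates of Polynomial Degree for Bounded Non-Convex Quadratic Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Split inequalities do not describe the convex hull arising in quadratic integer programming. We show that they become complete at polynomial degree once sums of squares are allowed as multipliers. Let a quadratic function with integer coefficients be positive on the integer points of a rational polytope with explicit variable bounds. Then this follows from the constraints and the split inequalities by a single polynomial identity, whose degree is polynomial in the input length. No convexity and no additional variables are needed. The classical degree bound in the original variables is exponential in the input length.

For box constraints in fixed dimension, a degree polylogarithmic in the range of the variables suffices for every real quadratic objective. Logarithmic degree is necessary already in dimension four. The degree can become exponential if the splits must have small coefficients, if a convex quadratic constraint is added, or if the multiplier of the objective is removed.

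## 1 Introduction

We consider quadratic integer programs of the form

$$\min\{f(x)\mid x\in\mathbb Z^n,\ s_i(x)\ge 0\text{ for }i=1,\dots,m\},\tag{1}$$

where $f$ is an arbitrary polynomial of degree at most two. The $s_i$ are affine functions with integer coefficients of absolute value at most $B$, where $B\ge2$. They include bounds $x_j-l_j$ and $u_j-x_j$ for every variable. If $f$ has integer coefficients, $L$ denotes the least integer such that $n$, $m$, $B$ and the absolute values of these coefficients are at most $2^L$.

For $w\in\mathbb Z^n$ and $t\in\mathbb Z$, the *split polynomial*

$$\varphi_{w,t}(x)=(w^\top x-t)(w^\top x-t-1)$$

is non-negative on $\mathbb Z^n$. The resulting split inequalities are due to Letchford [14] and were studied further by Burer and Letchford [6]. Buchheim and Traversi [5] asked how well they approximate the polytope $\mathrm{IQ}_n^b$, the convex hull of the points $(x,xx^\top)$ with $x\in\{-b,\dots,b\}^n$. On their small ternary instances, split inequalities close about two thirds of the gap of the semidefinite relaxation.

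However, splits and bounds already fail to describe $\mathrm{IQ}_2^1$. The missing inequalities depend on the bounds, and Buchheim and Traversi point out that such inequalities are difficult to characterize for general $b$. Even without bounds, splits describe the convex hull only for $n\le5$, as shown by Wei, Xu and Yu [17], who also prove that their separation is NP-hard.

One can obtain exact relaxations from sums of squares. Lasserre [12] expresses integrality by the equations $\prod_{t=-b}^b(x_j-t)=0$ and obtains exactness at degree $O(nb)$. This is exponential in the encoding length of $b$, and the equations cannot even be used below degree $2b+1$. A binary expansion reduces the degree to $O(n\log b)$, but it adds variables, and the moment matrix of the exact relaxation still has a row for every integer point of the box.

Split polynomials have been combined with semialgebraic reasoning before. They appear as axioms in the proof systems of Grigoriev, Hirsch and Pasechnik [9]. Behrends, Hübner and Schöbel [4] multiply coordinate splits by sums of squares to obtain underestimators. We are not aware of a polynomial degree bound for Problem (1) in its original variables.

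The purpose of this paper is to prove such a bound. We study identities

$$\sigma f=1+\sigma_0+\sum_{i=1}^m\sigma_is_i+\sum_{w,t}\sigma_{w,t}\,\varphi_{w,t},\tag{2}$$

where all multipliers are sums of squares and the last sum is finite. As in Stengle's Positivstellensatz [15], the function $f$ has a multiplier too. Such an identity proves that $f>0$ on the feasible set of (1).

Our main result is a converse. If $f$ has integer coefficients and is positive on the feasible set, then (2) has a solution of degree

$$O\big(m\,n^{7/2}\,L\log(nB)\big).$$

In particular, every facet of $\mathrm{IQ}_n^b$ can be proved from standard splits and bounds in degree polynomial in $n$ and $\log b$, with a final rounding of the right-hand side.

For fixed $n$, the identity has polynomially many monomials. Problem (1) was recently shown to be solvable in polynomial time in fixed dimension by Ari and Hildebrand [1]; see also the theorem of Wei quoted in [8]. The algorithm of [1] divides the polytope into cells and treats each separately. Our result concerns a single certificate, and its degree is polynomial also when $n$ varies. We do not claim a faster algorithm.

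In Section 2, we define the certificates and their dual objects. Section 3 contains the two main tools, a localization lemma and a flatness lemma for non-convex quadratic functions. The main theorem is proved in Section 4. In Section 5, we give a bound for box constraints that is independent of $f$ but exponential in $n$. Section 6 contains the lower bounds.

## 2 Preliminaries

**Definition 1** *Let $G$ be a finite set of polynomials of degree at most two. We denote by $M_d(G)$ the convex cone generated by*

*(a) the squares $p^2$ with $\deg p\le d+1$, and*

*(b) the products $p^2g$ with $\deg p\le d$, where $g$ belongs to $G$ or is a split polynomial.*

*A* certificate of level $d$ *for $f$ is a representation $-1\in M_d(\{s_1,\dots,s_m,-f\})$.*

A certificate of level $d$ is an identity (2) of degree at most $2d+2$. The corresponding lower bound for (1) is

$$f_d:=\sup\{\gamma\mid f-\gamma\text{ has a certificate of level }d\}.$$

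At level zero, we take non-negative combinations of the constraints, the psd inequalities and the split inequalities. This is the dual of optimizing over the split closure.

From now on, $G=\{s_1,\dots,s_m,-f\}$ and $R=nB$. The identity

$$(\beta-\alpha)(y-\alpha)(\beta-y)=(\beta-y)^2(y-\alpha)+(y-\alpha)^2(\beta-y)\tag{3}$$

shows that $B^2-x_j^2\in M_1(G)$. Hence $R^2-|x|^2\in M_1(G)$.

**Definition 2** *A* pseudo-expectation of level $d$ *is a linear functional $E$ on the polynomials of degree at most $2d+2$ that satisfies $E[1]=1$ and is non-negative on $M_d(G\cup\{R^2-|x|^2\})$.*

The following duality argument is standard; compare [10]. It remains valid if only a subfamily of the splits is admitted in Definition 1.

**Lemma 1** *If there is no pseudo-expectation of level $d$, then $f$ has a certificate of level $d+1$.*

**Proof.** Let $C=M_d(G\cup\{R^2-|x|^2\})$, so that $C\subseteq M_{d+1}(G)$. Induction gives $R^{2|\alpha|}-x^{2\alpha}\in C$ for $|\alpha|\le d+1$. Adding $(x^\alpha\pm x^\beta)^2$ to two such polynomials yields
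$$R^{2|\alpha|}+R^{2|\beta|}\pm2x^{\alpha+\beta}\in C.$$
Thus $1$ is an interior point of $C$. If $-1\notin C$, some non-zero functional is non-negative on $C$. It is positive at $1$ and can be normalized. $\square$

We will use three properties of a pseudo-expectation $E$ of level $d$.

First, $|p|_E:=E[p^2]^{1/2}$ is a seminorm on the polynomials of degree at most $d+1$. For $p=\sum p_\alpha x^\alpha$, put $\|p\|:=\sum|p_\alpha|R^{|\alpha|}$. This norm is submultiplicative. Since $|x_jq|_E\le R|q|_E$ for $\deg q\le d$, we have

$$|pq|_E\le\|p\|\,|q|_E\qquad\text{if }\deg p+\deg q\le d+1.\tag{4}$$

Second, if $\deg p\le d$ and $|p|_E>0$, then the *reweighting*
$$E_p[g]:=E[p^2g]/E[p^2]$$
is a pseudo-expectation of level $d-\deg p$.

Third, the covariance matrix of $E$ is positive semidefinite. So there is a possibly degenerate Gaussian vector $X$ with $E[g]=\mathbb E\,g(X)$ whenever $\deg g\le2$. We call $X$ the *Gaussian model* of $E$. The symbol $\mathbb E$ always denotes a true expectation.

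Split inequalities enter our upper bounds only through the next lemma. It says that a reweighting which removes the lattice hyperplanes of a slab removes the whole slab.

**Lemma 2** *Let $y=w^\top x-y_0$ with $w\in\mathbb Z^n$ and $y_0\in\mathbb Z$. Let $W\ge1$ be an integer and $V=\prod_{t=-W}^W(y-t)$. If $p$ is a multiple of $V$ and the reweighting $E_p$ is defined, then $E_p[y^2]\ge W^2$.*

**Proof.** Telescoping gives
$$\sum_{t=-W}^{W-1}\frac1{(y-t)(y-t-1)}=\frac{2W}{y^2-W^2}.$$
Multiplying by $p^2(y^2-W^2)^2$, we obtain
$$2W\,p^2(y^2-W^2)=\sum_{t=-W}^{W-1}\left(\frac{p\,(y^2-W^2)}{(y-t)(y-t-1)}\right)^2\varphi_{w,y_0+t}.$$
Each fraction is a polynomial of the same degree as $p$. Hence $E$ is non-negative on the right-hand side. $\square$

## 3 Cells

Put $h_i=s_i+1$ and $U=2nB^2$. Both $h_i-1$ and $U-h_i$ belong to $M_0(G)$. For $c\in[1,\infty)^m$, we write

$$z_i:=h_i/c_i-1.$$

The *cell* of $c$ is, informally, the region where all $z_i$ are small. Since $s_i$ takes integer values on $\mathbb Z^n$, we have:

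$$\text{every }x\in\mathbb Z^n\text{ with }|z_i(x)|<1\text{ for all }i\text{ is feasible.}\tag{5}$$

Grouping points by the magnitude of their slacks is a classical device; see Cook et al. [7].

### 3.1 Localization

We first show that every pseudo-expectation can be reweighted so that it concentrates near one cell. Concentrating a scalar by reweighting with its powers is an idea of Barak, Kothari and Steurer [3]. We need it for all slacks simultaneously.

**Lemma 3** *Let $k\ge1$ be an integer and $0<\varepsilon\le1$. Put $\theta=\varepsilon^2/(36k)$ and $J=\lceil(\ln U)/\theta\rceil$. If $E$ has level at least $mJ+k$, then there is $j\in\{0,\dots,J\}^m$ such that $p=\prod_ih_i^{j_i}$ and $c_i=e^{\theta j_i}$ satisfy*
$$|p|_E>0\qquad\text{and}\qquad\sum_{i=1}^mE_p[z_i^{2k}]\le m\varepsilon^{2k}.$$

**Proof.** Define univariate polynomials
$$\rho_\nu(h)=e^{-\theta\nu^2}h^{2\nu},\qquad\Phi(h)=\sum_{\nu=0}^J\rho_\nu(h)\Big(1-\varepsilon^{-2k}(he^{-\theta\nu}-1)^{2k}\Big).$$
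We claim that $\Phi\ge0$ on $[1,U]$. Fix $h$ in this interval and put $\tau_\nu=\ln h-\theta\nu$. Up to a positive factor independent of $\nu$, we have $\rho_\nu(h)=e^{-\tau_\nu^2/\theta}$.

As $\ln h\in[0,\theta J]$ and $\theta J\ge1\ge2\sqrt\theta$, at least $\lfloor\theta^{-1/2}\rfloor$ indices satisfy $|\tau_\nu|\le\sqrt\theta$. Therefore
$$\sum_\nu e^{-\tau_\nu^2/\theta}\ge\frac1{2e\sqrt\theta}.$$
For real $\tau$ and $v=|\tau|/\varepsilon$, we have
$$|e^\tau-1|/\varepsilon\le ve^v\le\tfrac15e^{6v-1}\le\tfrac15e^{9v^2}.$$
Raising this to the power $2k$ gives
$$\sum_\nu e^{-\tau_\nu^2/\theta}\Big(\frac{e^{\tau_\nu}-1}{\varepsilon}\Big)^{2k}\le\frac1{25}\sum_\nu e^{-\tau_\nu^2/(2\theta)}\le\frac{1+\sqrt{2\pi/\theta}}{25}\le\frac4{25\sqrt\theta}.$$
The claim follows from $4/25<1/(2e)$.

By the Markov–Lukács theorem [16, Theorem 1.21.1], a polynomial of degree $2D$ that is non-negative on $[1,U]$ can be written as $p_1^2+(h-1)(U-h)p_2^2$ with $\deg p_1\le D$ and $\deg p_2\le D-1$. Together with (3), this gives $\Phi(h_i)\in M_{J+k}(G)$.

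Multiply $\Phi(h_i)$ by the sum of squares $\prod_{i'\ne i}\sum_\nu\rho_\nu(h_{i'})$ and sum over $i$. The result is
$$\sum_{j\in\{0,\dots,J\}^m}\ \prod_i\rho_{j_i}(h_i)\cdot\Big(m-\varepsilon^{-2k}\sum_i(h_ie^{-\theta j_i}-1)^{2k}\Big)\in M_{mJ+k}(G).$$
Now apply $E$. By (4), all terms with $|\prod_ih_i^{j_i}|_E=0$ vanish. The term $j=0$ is not of this kind, so at least one of the remaining terms is non-negative. $\square$

### 3.2 Flatness

A *lattice flat* is the affine hull $H$ of a non-empty set of integer points. We write $\Delta_H(x)$ for the squared distance from $x$ to $H$. This is a sum of squares of affine functions.

A vector $w\in\mathbb Z^n$ is *primitive on $H$* if $w^\top x$ takes every integer value on $H\cap\mathbb Z^n$. In this case, $H\cap\{w^\top x=t\}$ is a lattice flat of dimension $\dim H-1$ for each $t\in\mathbb Z$.

**Definition 3** *We denote by $\mathcal K(H,c,\gamma)$ the set of square-integrable random vectors $Y$ with values in $H$ such that*
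$$\mathbb Ef(Y)\le\gamma\qquad\text{and}\qquad\mathbb E\,z_i(Y)^2\le\frac1{10n}\quad\text{for all }i.$$

For the rest of the paper, let $W=\lceil n^{3/2}\rceil+3$. The following lemma does not require convexity of $f$.

**Lemma 4** *Assume that $f>\gamma$ on the feasible set of (1), and let $\mathcal K=\mathcal K(H,c,\gamma)$.*

*(a) If $\dim H=0$, then $\mathcal K$ is empty.*

*(b) Let $\dim H\ge1$, and let some member of $\mathcal K$ have non-singular covariance on $H$. Then there is $y=w^\top x-y_0$, with $w$ primitive on $H$ and $y_0\in\mathbb Z$, such that*
$$\mathbb E\,y(Y)^2\le(W-2)^2\qquad\text{for all }Y\in\mathcal K.$$

**Proof.** Part (a) follows from (5). For (b), let $r=\dim H$. The first and second moments of the members of $\mathcal K$ form a compact set, because the $s_i$ include the bounds. As in optimal design [11], choose $Y_0\in\mathcal K$ with maximal covariance determinant.

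Identify $H$ affinely with $\mathbb R^r$ so that $Y_0$ has mean $0$ and covariance $I$. In this proof, lengths refer to these coordinates. The integer points of $H$ form a translate of a lattice $\mathcal L$.

Let $Y\in\mathcal K$. The mixture that equals $Y$ with probability $\alpha$ and $Y_0$ otherwise belongs to $\mathcal K$. Its covariance is $(1-\alpha)I+\alpha\,\mathbb EYY^\top+O(\alpha^2)$. Differentiating the determinant at $\alpha=0$ yields
$$\mathbb E|Y|^2\le r\qquad\text{for all }Y\in\mathcal K.\tag{6}$$

We claim that the covering radius of $\mathcal L$ exceeds $1/2$. Suppose that it does not. Then every $a\in\mathbb R^r$ lies in the convex hull of the integer points within distance $1$ of $a$. Otherwise, some unit vector $e$ would satisfy $e^\top(x-a)<0$ for all these points $x$, which fails for an integer point in the ball of radius $1/2$ around $a+e/2$.

In our coordinates, write $f(x)=x^\top Qx+q^\top x+q_0$, and let $Q=Q_+-Q_-$ be the decomposition into positive and negative parts. Let $A$ be the sum, with independent uniform signs, of orthonormal eigenvectors spanning the range of $Q_-$. Given $A$, choose a random integer point $Z$ of $H$ with conditional mean $A$ and $|Z-A|\le1$. The matrix $S=\mathbb E(Z-A)(Z-A)^\top$ satisfies $0\preceq S\preceq I$. Hence
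$$\mathbb Ef(Z)=q_0-\operatorname{tr}Q_-+\langle Q,S\rangle\le q_0+\operatorname{tr}Q=\mathbb Ef(Y_0)\le\gamma.$$
Thus some integer point $x$ of $H$ has $f(x)\le\gamma$ and $|x|\le\sqrt r+1$.

Write $z_i(x)=\alpha_i+\beta_i^\top x$. Then $\alpha_i^2+|\beta_i|^2=\mathbb E\,z_i(Y_0)^2\le1/(10n)$, and so
$$|z_i(x)|\le\frac{\sqrt r+2}{\sqrt{10n}}<1.$$
By (5), $x$ is feasible. This contradiction proves the claim.

Banaszczyk [2] showed that the covering radius of a lattice of rank $r$, times the length of a shortest non-zero dual vector, is at most $r/2$. Hence the dual of $\mathcal L$ contains a primitive vector of length less than $r$. In the original coordinates, $\mathcal L$ is a direct summand of $\mathbb Z^n$. This dual vector is therefore the restriction of some $w\in\mathbb Z^n$, which is primitive on $H$.

Let $y_0$ be an integer nearest to $\mathbb E\,w^\top Y_0$. By (6), every $Y\in\mathcal K$ satisfies $(\mathbb E\,y(Y)^2)^{1/2}\le r^{3/2}+1/2\le W-2$. $\square$

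## 4 Certificates of Polynomial Level

**Theorem 1** *Let $f$ be a polynomial of degree at most two with integer coefficients that is positive on the feasible set of (1). Then $f$ has a certificate of level*
$$O\big(m\,n^{7/2}L\log(nB)\big).$$
*Only split polynomials whose coefficients have $O(L)$ bits are needed.*

The proof localizes a pseudo-expectation once and then lowers the dimension step by step, as in Lenstra's algorithm [13]. Localization leaves a small error. We have to show that each step multiplies this error by a factor of polynomial bit length.

Put $\varepsilon=1/(10\sqrt n)$. Let $\delta=2^{-CL}$, where the absolute constant $C$ is so large that $\delta\le\varepsilon$, that $\sqrt nW\delta\le1$, and that the following holds for every $c\in[1,\infty)^m$.

> **(P)** Let $X$ satisfy $\mathbb E|X|^2\le R^2$, $\mathbb Ef(X)\le0$ and $\mathbb E\,z_i(X)^2\le5\varepsilon^2$ for all $i$. If $Y$ takes values in a lattice flat $H$ and $\mathbb E|X-Y|^2\le(n+1)\delta^2$, then $Y\in\mathcal K(H,c,\frac12)$.

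Such a constant exists by the Cauchy–Schwarz inequality. Indeed, $5\varepsilon^2=1/(20n)$, while $n$, $R$ and the coefficients of $f$ and of the $z_i$ are bounded by $2^{O(L)}$.

**Definition 4** *Fix $c\in[1,\infty)^m$.*

*(a) A lattice flat is* short *if it is defined by integer equations $w_\nu^\top x=t_\nu$, where the $w_\nu$ are linearly independent and their Gram–Schmidt vectors have length at most $W/\delta$.*

*(b) A pseudo-expectation $E$ of level at least $e$ is* $(e,\eta)$-concentrated on $H$ *if $E[\Delta_H]\le\eta$ and*
$$E[p^2(z_i^2-4\varepsilon^2)]\le\eta\|p\|^2\qquad\text{for all }i\text{ and all }p\text{ with }\deg p\le e.$$

**Lemma 5** *There is $\Gamma=2^{O(WL)}$, independent of $c$, $e$ and $\eta$, with the following property. Let $E$ be $(e,\eta)$-concentrated on a short lattice flat $H$, where $e\ge2W+1$ and $\eta<\delta^4$. Then $\dim H\ge1$, and some reweighting of $E$ is $(e-2W,\Gamma\eta)$-concentrated on a short lattice flat of dimension $\dim H-1$.*

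**Proof.** Call a polynomial $p$ of degree at most $e$ *regular* if $|p|_E>0$, $E_p[\Delta_H]\le\delta^4$, and $E_p[z_i^2]\le5\varepsilon^2$ for all $i$. We first note that
$$E[p^2]\le\eta\|p\|^2/\delta^4\qquad\text{if }p\text{ is not regular.}\tag{7}$$
If $E_p[\Delta_H]>\delta^4$, this follows from $E[p^2\Delta_H]\le\eta\|p\|^2$, which holds by (4). If $E_p[z_i^2]>5\varepsilon^2$, then concentration gives $\varepsilon^2E[p^2]\le\eta\|p\|^2$. Since $\eta<\delta^4$, (7) shows that the polynomial $1$ is regular.

*Choice of a direction.* Let $\pi$ be the orthogonal projection onto $H$. For regular $p$, let $X_p$ be the Gaussian model of $E_p$ and put
$$Y_p=\pi(X_p)+\delta N,$$
where $N$ is an independent standard Gaussian vector parallel to $H$. By (P), we have $Y_p\in\mathcal K(H,c,\frac12)$. As $f\ge1$ on the feasible set, Lemma 4 applies. It shows that $\dim H\ge1$, and it provides $y=w^\top x-y_0$ with $\mathbb E\,y(Y_p)^2\le(W-2)^2$ for all regular $p$.

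Let $\tilde w$ be the component of $w$ parallel to $H$. The term $\delta N$ contributes $\delta^2|\tilde w|^2$ to $\mathbb E\,y(Y_1)^2$. Moreover, the Gram determinant of $w$ and the $w_\nu$ is a positive integer. These two facts give
$$(\delta/W)^n\le|\tilde w|\le W/\delta.\tag{8}$$

Adding integer multiples of the functions $w_\nu^\top x-t_\nu$ to $y$ does not change $y$ on $H$. We may thus assume that the Gram–Schmidt coefficients of $w$ with respect to the $w_\nu$ lie in $[-\frac12,\frac12]$. Then $|w|\le\sqrt nW/\delta$. For regular $p$, we obtain
$$E_p[y^2]^{1/2}\le\big(\mathbb E\,y(\pi X_p)^2\big)^{1/2}+|w|\,\delta^2\le\big(\mathbb E\,y(Y_p)^2\big)^{1/2}+1\le W-1.\tag{9}$$
The case $p=1$ gives $|y_0|\le W+|w|R$. Hence $\|y\|=2^{O(L)}$.

*Use of the splits.* Let $V=\prod_{t=-W}^W(y-t)$. By (9) and Lemma 2, the polynomial $V$ is not regular. So (7) yields
$$E[V^2]\le2^{O(WL)}\eta.\tag{10}$$

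*Choice of a hyperplane.* For $t=-W,\dots,W$, let $p_t=\prod_{t'\ne t}(y-t')/(t-t')$ be the Lagrange polynomials for these nodes. They have degree $2W$, satisfy $\|p_t\|\le2^{O(WL)}$, and sum to $1$. Thus $|p_t|_E\ge1/(2W+1)$ for some $t$. Put
$$E'=E_{p_t},\qquad H'=H\cap\{y=t\}.$$
By (8), the lattice flat $H'$ is short.

The polynomial $p_t\cdot(y-t)$ equals $V$ divided by a non-zero integer. Using (10), (4) and the concentration of $E$, we get
$$E'[(y-t)^2]\le2^{O(WL)}\eta,\qquad E'[\Delta_H]\le2^{O(WL)}\eta,$$
$$E'[p^2(z_i^2-4\varepsilon^2)]\le2^{O(WL)}\eta\|p\|^2\qquad\text{for }\deg p\le e-2W.$$
Finally,
$$\Delta_{H'}=\Delta_H+\frac{(y\circ\pi-t)^2}{|\tilde w|^2}\le\Delta_H+\frac{2(y-t)^2+2|w|^2\Delta_H}{|\tilde w|^2}.$$
This is a pointwise inequality between quadratic polynomials, so $E'$ respects it. By (8) and $n\le W$, it follows that $E'[\Delta_{H'}]\le2^{O(WL)}\eta$. $\square$

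**Proof of Theorem 1.** We may assume $\Gamma\ge1$. Choose an integer $k=O(nWL)=O(n^{5/2}L)$ with
$$k\ge(n+1)(2W+1)\qquad\text{and}\qquad\Gamma^nm\,4^{-k}<\delta^4.$$
Let $J=O(nk\log U)$ be as in Lemma 3, and suppose that a pseudo-expectation of level $mJ+2k$ exists. Lemma 3 provides a vector $c$ and a reweighting $E$ of level at least $2k$ with $E[z_i^{2k}]\le m\varepsilon^{2k}$ for all $i$.

The univariate polynomial $4\varepsilon^2+(4\varepsilon^2)^{1-k}z^{2k}-z^2$ is non-negative and hence a sum of squares. For $\deg p\le k$, this fact and (4) give
$$E[p^2(z_i^2-4\varepsilon^2)]\le(4\varepsilon^2)^{1-k}\|p\|^2\,m\varepsilon^{2k}\le m\,4^{-k}\|p\|^2.$$
So $E$ is $(k,m4^{-k})$-concentrated on $\mathbb R^n$.

By the choice of $k$, Lemma 5 can be applied $n+1$ times. This is impossible, since each application lowers the dimension. By Lemma 1, $f$ has a certificate of level
$$mJ+2k+1=O\big(m\,n^{7/2}L\log(nB)\big).$$
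Splits were used only to derive (10), and those splits have coefficients bounded by $2^{O(L)}$. $\square$

By Carathéodory's theorem, a certificate of level $d$ needs at most $\binom{n+2d+2}{n}$ generators. For fixed $n$, polynomially many split inequalities therefore suffice.

**Corollary 1** *Let $f$ have integer coefficients, and let (1) be feasible with optimal value $f^*$. For every integer $\ell\ge1$, we have*
$$f^*-2^{-\ell}\le f_d\le f^*\qquad\text{for some }d=O\big(m\,n^{7/2}(L+\ell)\log(nB)\big).$$
*In particular, $\lceil f_d\rceil=f^*$ at a level polynomial in the input length.*

**Proof.** Apply Theorem 1 to $2^\ell(f-f^*)+1$, noting that $|f^*|\le2^{O(L)}$. $\square$

**Corollary 2** *Let $b\ge2$. Every facet of $\mathrm{IQ}_n^b$ is defined by an inequality $g\ge0$ with integer coefficients such that $g+1$ has a certificate of level $O(n^{13/2}\log^2(nb))$ over the box $[-b,b]^n$.*

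**Proof.** The polytope has dimension $O(n^2)$, and its vertices have integer entries of absolute value at most $b^2$. By Cramer's rule, $g$ can be chosen with coefficients of $O(n^2\log(nb))$ bits. Apply Theorem 1 with $m=2n$. $\square$

On integer points, the certified inequality $g+1>0$ is equivalent to $g\ge0$. Corollary 2 includes all facet-defining non-standard split inequalities in the sense of [5, 14].

## 5 Box-Constrained Case: Arbitrary Objective Functions

The level in Theorem 1 depends on the coefficients of $f$. In fixed dimension, this dependence can be removed while the level stays polylogarithmic in the range of the variables.

**Theorem 2** *Let the constraints of (1) consist only of integer bounds $-b\le l_j\le u_j\le b$, where $b\ge2$. Every real polynomial $f$ of degree at most two that is positive on the feasible set has a certificate of level at most*
$$\big(Cn^4\log(nb)\big)^n,$$
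*where $C$ is an absolute constant. At this level, $f_d=f^*$ for every real quadratic objective.*

**Proof.** Let $\gamma>0$ be half the minimum of $f$ on the feasible set. We have $m=2n$ and may take $B=b$. We use Lemma 3 with $k=1$ and $\varepsilon^2=1/(20nm)$, so that $1/\theta=O(n^2)$ and $J=O(n^2\log(nb))$.

Let $H$ be a lattice flat of positive dimension. Call $c\in\{1,e^\theta,\dots,e^{\theta J}\}^m$ *active* if $\mathcal K(H,c,\gamma)$ has a member with non-singular covariance on $H$.

The mean $\bar x$ of such a member satisfies $c_i/2\le h_i(\bar x)\le3c_i/2$ for all $i$. The two functions $h_i$ belonging to $x_j$ sum to the constant $D_j=u_j-l_j+2$. So one of the two corresponding entries of $c$ lies in $[D_j/3,2D_j]$, an interval containing at most $3/\theta$ grid values. Hence at most $(6(J+1)/\theta)^n$ vectors $c$ are active.

For each active $c$, let $y_c$ be given by Lemma 4. Put
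$$F=\prod_{c\text{ active}}\ \prod_{t=-W}^W(y_c-t).$$
Its degree is at most $D:=(2W+1)\lceil6(J+1)/\theta\rceil^n$.

Let $E$ have level at least $D+mJ+1$ and satisfy $E[\Delta_H]=0$. We claim that $|F|_E=0$. Otherwise, apply Lemma 3 to $E_F$. We obtain $c$ and $p$ such that the Gaussian model $X$ of $E_{Fp}$ satisfies
$$\mathbb Ef(X)\le0<\gamma,\qquad\mathbb E\,z_i(X)^2\le\frac1{20n}\quad\text{for all }i.$$
By (4), $X$ takes values in $H$. Thus $X\in\mathcal K(H,c,\gamma)$, and this remains true after adding a small Gaussian perturbation parallel to $H$. So $c$ is active, and $E_{Fp}[y_c^2]\le(W-2)^2$. This contradicts Lemma 2 and proves the claim.

Order the linear factors of $F$, and let $q$ be the longest initial product with $|q|_E>0$. The next factor $y_c-t$ satisfies $E_q[(y_c-t)^2]=0$. Since also $E_q[\Delta_H]=0$, we have $E_q[\Delta_{H'}]=0$ for $H'=H\cap\{y_c=t\}$. The level has decreased by at most $D$.

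Starting from $H=\mathbb R^n$ and level $nD+mJ+1$, we reach a single integer point $x$ after $n$ steps. The last Gaussian model is the constant $x$. Hence $x$ is feasible and $f(x)\le0$, a contradiction. Lemma 1 gives the stated bound.

For the last assertion, apply the result to $f-f^*+\tau$ for every $\tau>0$. $\square$

## 6 Lower Bounds

To exclude a certificate of level $d$, it suffices to find a random vector $x$ with finite moments such that $\mathbb E[p^2g]\ge0$ for all products in Definition 1(b).

### 6.1 Dependence on the Range of the Variables

The level cannot be bounded in terms of the dimension alone.

**Theorem 3** *For every large integer $N$, there is a box-constrained instance of (1) with $n=4$ and integer data bounded by $N^{O(1)}$ such that $f$ is positive on the feasible set and every certificate has level $\Omega(\log N)$.*

**Proof.** Let $a=\lfloor N/\sqrt2\rfloor$. Take the bounds $1\le x_1\le N$, $|x_2|\le N$ and $0\le x_3,x_4\le2N^2$, and let
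$$f=2(x_1^2-2x_2^2)-1+4N^2\big((x_3-ax_1-Nx_2)^2+(x_4-ax_1+Nx_2)^2\big).$$
Consider a feasible integer point. If one of the last two squares is non-zero, then $f\ge1$. Otherwise, $N|x_2|\le ax_1<Nx_1/\sqrt2$. Then $x_1^2-2x_2^2\ge1$, and again $f\ge1$.

Let $\xi$ be normal with mean zero and standard deviation $\tau=24$, and put
$$x_1=\frac{\cosh\xi}{\sqrt2},\qquad x_2=\frac{\sinh\xi}2,\qquad x_3=ax_1+Nx_2,\qquad x_4=ax_1-Nx_2.$$
On this curve, $f=0$. Let $\deg p\le d$ and $\mathbb E[p^2]=1$. We must show that the splits and bounds have non-negative mean after reweighting by $p^2$.

Let $\psi_j$ be the square root of the normal density with mean $2\tau^2j$ and variance $\tau^2$. As $p$ is a linear combination of the functions $e^{j\xi}$ with $|j|\le d$, the reweighted density is $\psi^2$, where
$$\psi=p\,\psi_0=\sum_{|j|\le d}\alpha_j\psi_j.$$
From $\int\psi_j\psi_{j'}=e^{-\tau^2(j-j')^2/2}$ and diagonal dominance, we get $\sum\alpha_j^2\le2$. Moreover,
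$$\sum_j\psi_j^2\le\frac1{\tau\sqrt{2\pi}}+\frac1{2\tau^2}\le\frac1\tau.$$
The Cauchy–Schwarz inequality now gives $\psi^2\le1/12$ everywhere, independently of $d$.

*Splits.* On the curve, $w^\top x=v_1x_1+v_2x_2$ for some $v\in\mathbb Z^2$. If $v=0$, then $\varphi_{w,t}$ is a non-negative constant. Otherwise, $w^\top x=\beta e^\xi+\beta'e^{-\xi}$ with
$$|\beta\beta'|=|2v_1^2-v_2^2|/16\ge1/16.$$
So $w^\top x$ equals $\lambda\cosh(\xi-\xi_0)$ or $\lambda\sinh(\xi-\xi_0)$ with $|\lambda|\ge1/2$. The preimage of an interval of length $2$ under such a function has length at most $6$, and hence probability at most $1/2$ under $\psi^2$. It follows that $\varphi_{w,t}=(w^\top x-t-\frac12)^2-\frac14$ has positive mean.

*Bounds.* The same argument shows that $x_1>2$ with probability at least $1/2$. As $x_1>0$, its mean is at least $1$.

Since $\int e^{\pm\xi}\psi_j^2=e^{\pm2\tau^2j+\tau^2/2}$, the means of $e^\xi$ and $e^{-\xi}$ are at most
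$$A:=2(2d+1)e^{\tau^2(2d+1/2)}.$$
By Cauchy–Schwarz, they are also at least $1/A$. We have
$$x_3\ge\tfrac N4e^\xi-\tfrac12e^{-\xi},\qquad x_4\ge\tfrac N4e^{-\xi}-\tfrac12e^{\xi},$$
and the means of $x_1$ and $|x_2|$ are at most $A$. Thus all bounds hold in the mean if $N\ge2A^2$. A certificate therefore requires $2A^2>N$, that is, $d=\Omega(\log N)$. $\square$

### 6.2 Variants That Require Exponential Level

We finally show that three features of Theorem 1 are essential: splits with large coefficients, linear constraints, and the multiplier $\sigma$ in (2).

**Theorem 4** *The following statements hold for $n=2$ and $b\to\infty$.*

*(a) Let $K\ge1$ be an integer and $f=(2x_1-2(K+1)x_2-1)^2$ on $[-b,b]^2$. A certificate of level $d$ that uses only splits with $\|w\|_\infty\le K$ satisfies $2d+1>b/(9(K+1))$.*

*(b) Let $f=2x_2-2x_1^2-1$, and add the convex constraint $f\ge0$ to the box $[-b,b]^2$. Then $f$ is positive on all feasible integer points, but every certificate has level $\Omega(\sqrt b)$.*

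*(c) Let $f=(x_2-2x_1+1)^2+x_2$, whose minimum over the integer points of $[0,b]^2$ is $1$. If $\gamma>1/2$ and $f-\gamma\in M_d(\{x_1,x_2,b-x_1,b-x_2\})$, then $d=\Omega(b^{2/7})$.*

**Proof.** Let $\xi$ be standard normal and $\kappa=\sqrt{2d+1}$. In each case, $x$ will be a polynomial of degree at most two in $\xi$, so that $p$ becomes a polynomial in $\xi$ of degree at most $2d$. If it vanishes identically, there is nothing to check. Otherwise, normalize it so that $\mathbb E[p^2]=1$, and let $\psi$ be $p$ times the square root of the normal density.

Integration by parts and the Hermite expansion of $p$ give
$$\int(\psi')^2+\frac14\int\xi^2\psi^2=\mathbb E[(p')^2]+\frac12\le\kappa^2.$$
Hence $\int\xi^2\psi^2\le4\kappa^2$ and $\sup\psi^2\le\|\psi\|_2\|\psi'\|_2\le\kappa$.

Let $T\ge1$. Suppose that $g(\xi)$ is linear with slope at least $4\kappa T$ in absolute value, or quadratic with leading coefficient at least $32\kappa^2T$ in absolute value. Then the set $\{|g|\le T\}$ has length at most $1/(2\kappa)$, so
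$$\int(g^2-\tfrac14)\,\psi^2\ge\frac{T^2}2-\frac14\ge\frac{T^2}4.\tag{11}$$
We apply this to $g=w^\top x-t-\frac12$.

(a) Put $x_2=4\kappa\xi$ and $x_1=(K+1)x_2+\frac12$, so that $f=0$. For $0<\|w\|_\infty\le K$, the slope of $g$ is a non-zero integer multiple of $4\kappa$. So (11) applies with $T=1$. The bounds hold in the mean if $b\ge9(K+1)\kappa^2$.

(b) Put $x_1=6\kappa\xi$ and $x_2=x_1^2+\frac12$, so that $f=0$. Then (11) applies with $T=1$ for every $w\ne0$. The bounds hold in the mean if $b\ge145\kappa^4$.

(c) Let $T=384\kappa^3$, $\lambda=32\kappa^2T$ and $\alpha=1/(4\lambda)$. Put $x_1=\frac12+\lambda\xi^2$ and $x_2=2\lambda\xi^2$. This time, take $\xi$ standard normal with probability $\alpha$, and $\xi=0$ otherwise. Then $f$ has mean $1/2$. We keep $p$ normalized with respect to the standard normal distribution.

If $w_1+2w_2=0$, then $\varphi_{w,t}$ is a non-negative constant on the curve. Otherwise, by (11), the normal part contributes at least $\alpha T^2/4=3\kappa/4$ to the mean of $p^2\varphi_{w,t}$. The atom contributes at least
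$$-p(0)^2/4\ge-\sqrt{2\pi}\,\kappa/4>-3\kappa/4.$$
So all split conditions hold. The lower bounds hold pointwise, and the upper bounds hold in the mean if $b\ge8\lambda\kappa^2+1$. Since $8\lambda\kappa^2=O(\kappa^7)$, taking expectations gives $\gamma\le1/2$ unless $d=\Omega(b^{2/7})$. $\square$

For box constraints in dimension four, Theorems 1 and 3 place the worst-case level between $\Omega(L)$ and $O(L^2)$. We do not know the exact order. It also remains open whether the bound of Theorem 2, which is independent of the objective, can be made polynomial in both $n$ and $\log b$.
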